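# Content Staleness in Dynamo-Style Storage with Short or No Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quorum read returns fresh content because the client compares timestamps. We ask how much freshness survives when timestamps are shortened or removed. A source commits each update after a fixed number $w$ of $n$ nodes receive it, with i.i.d. shifted exponential $(\lambda,c)$ write delays. A memoryless client reads $r\le n/2$ nodes and can test their contents only for equality. With timestamps, the minimum average age is of order $c+1/(\lambda r)$. We prove that without them it is of order $c+1/(\lambda r^{1/3})$, and that plurality voting attains this order. For fixed $\lambda,c>0$ and $1\ll r\ll n$, the optimal write quorum is asymptotic to $n(4\ln r/3r)^{1/3}$. We then let each update carry one of $K\le r$ tags, drawn from any stationary sequence independent of the delays, and determine the minimum age up to powers of $\ln r$. When $c=0$, wrapping sequence numbers can be worse than the best tags of the same length by a power of $r$.

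## I. Introduction

Replicated stores such as Dynamo [1] acknowledge a write once it reaches $w$ of $n$ nodes and serve a read from $r$ nodes. The two sets always meet if $w+r>n$. Random sets meet with high probability as soon as $wr\gg n$, which is the basis of probabilistic quorum systems [2] and of probabilistic staleness bounds [3].

Zhong, Yates and Soljanin [4] measured the staleness of such a store by the age of information [5] and found the write quorum that minimizes it. For shifted exponential $(\lambda,c)$ delays with $c>0$, their large-$n$ formulas give, as $r$ grows,

$$\frac{w^*}{n}\sim\frac{\ln r}{r},\qquad \Delta^*-\frac{3c}{2}\sim\frac{\ln r}{2\lambda r}.$$

In these analyses, one fresh reply is enough, because its timestamp identifies it. Yet the replies carry information about their order even without timestamps. Each write overwrites a share of the copies of every earlier update, so a value that appears more often tends to be newer.

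In this work, we determine what that information is worth. We keep the fixed write quorum of [4] and consider a memoryless client that reads at most half of the nodes and cannot interpret the content. Without timestamps, the condition $wr\gg n$ becomes $w^3r\gg n^3$, so equal read and write quorums must grow from $n^{1/2}$ to $n^{3/4}$. For fixed $\lambda,c>0$ and $1\ll r\ll n$, the optimum above becomes

$$\frac{w^*}{n}\sim\Big(\frac{4\ln r}{3r}\Big)^{1/3},\qquad \Delta^*-\frac{3c}{2}\sim\frac1\lambda\Big(\frac{9\ln r}{2r}\Big)^{1/3}.$$

These results settle the zero-bit case of a more general question, which we answer up to logarithmic factors for tags chosen independently of the delays: if an update may carry only $\log_2K$ bits in place of its timestamp, what should those bits be, and how fresh can a read be?

## II. System Model and Metric

### A. Staleness with Short Tags

The write process is that of [4]. Every update is sent to all $n$ nodes. The write delays are independent, each equal to $c\ge0$ plus an exponential time of rate $\lambda$. When $w$ nodes have received the update, the source commits it, cancels the outstanding copies and generates the next update. A node stores the last update it received. A read samples a set $\mathcal R$ of $r$ nodes instantaneously and independently of the writes.

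We change what a reply reveals. Each update carries a *tag* from a set of size $K$. The tags form a stationary sequence independent of the delays, for example any periodic sequence with a uniform starting point. The *counter* tags an update with its sequence number modulo $K$. The case $K=1$ means no tags.

Distinct updates have distinct contents, and the contents reveal nothing else. The client therefore sees a partition of $\mathcal R$ into *groups* of nodes that agree, together with the tag of each group. A *read rule* selects one group from this observation. It may be randomized and may depend on all system parameters, but it does not use earlier reads. The *plurality rule* selects a largest group.

Let $\Delta$ be the steady-state mean of the time since the selected update was generated. We write $\Delta_K^*$ for its infimum over write quorums, tag sequences and read rules. The infimum with the counter is $\Delta_K^{\rm ctr}$, and with full timestamps it is $\Delta_\infty^*$. Throughout,

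$$1\le K\le r\le n/2,\qquad \alpha=w/n,\qquad \beta=1-\alpha,\qquad \mu=r\alpha,\qquad \ell=\ln(2r).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which we do not optimize. In proofs we choose the time unit so that $\lambda=1$.

The same write process has been studied for multicast [6], [7], and age has also been analyzed for leader-based replication [8]. These works take the order of the received updates as known. Voting reads appear in opaque quorum systems [9], [10], where current copies must outvote faulty and outdated copies together. Here the outdated copies are split among many versions, and the winner may hold a vanishing share of the votes. Bounded timestamp constructions [11], [12] order versions exactly by tracking which labels remain in use, whereas our tags are assigned without such knowledge. Our lower bounds adapt Le Cam's two-point method, and the exponent $1/3$ has a classical analogue in mode estimation [13].

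### B. Lags and Group Sizes

At the time of a read, the update being written has *lag* $0$, and the committed updates have lags $1,2,\dots$ from newest to oldest. The *phase* $m\in\{0,\dots,w-1\}$ is the number of nodes that have received the lag-$0$ update.

Let $S_j$ be the set of nodes that received the update of lag $j$. Given $m$, these sets are independent and uniform, with sizes $w_0=m$ and $w_j=w$ for $j\ge1$. A node holds lag $j$ with probability $p_j$, where $p_0=m/n$ and

$$p_j=(1-m/n)\,\alpha\beta^{j-1}\in[\alpha\beta^j,\ \alpha\beta^{j-1}],\qquad j\ge1. \tag{1}$$

Let $N_j$ be the number of nodes of $\mathcal R$ that hold lag $j$. Its mean is $\mu_j=rp_j\le\mu$. Put $U_j=r-\sum_{i<j}N_i$.

**Lemma 1.** *Given $m$, the following hold for a read set of any size $r\le n$.*

*(a) $\mathrm{Var}(\sum_j a_jN_j)\le\sum_j a_j^2\mu_j$ for finitely supported real $(a_j)$.*

*(b) If $\mu_j\ge\mu_k>0$, then $\Pr(N_k\ge N_j)\le\exp(-(\sqrt{\mu_j}-\sqrt{\mu_k})^2)$.*

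*(c) For $z\ge1$, let $G$ be the event that $|\sqrt{N_j}-\sqrt{\mu_j}|\le z$ for all $j$ and $N_j=0$ for all $j>z^2/\alpha$. Then $\Pr(G^c)\le11re^{-z^2}$.*

*Proof.* Given $N_0,\dots,N_{j-1}$, the variable $N_j$ is hypergeometric. Its moment generating function is at most that of the binomial $(U_j,w_j/n)$ law [14, Theorem 4]. Applying this from the largest index downward gives

$$\mathrm E\,e^{\sum_j a_jN_j}\le\Big(\sum_jp_je^{a_j}\Big)^r\le\exp\Big(\sum_j\mu_j(e^{a_j}-1)\Big).$$

Expansion to second order gives (a). The choice $e^{a_k}=e^{-a_j}=\sqrt{\mu_j/\mu_k}$ gives (b).

For (c), the Chernoff exponent of $N_j$ at level $x$ is $x\ln(x/\mu_j)-x+\mu_j\ge(\sqrt x-\sqrt{\mu_j})^2$. If $\mu_j>1$, a deviation larger than $z$ therefore has probability at most $2\mu_je^{-z^2}$. If $\mu_j\le1$, it requires $N_j>z^2$, which has probability at most $\mathrm E[e^{N_j}-1]/(e^{z^2}-1)\le8\mu_je^{-z^2}$. Finally, $\sum_j\mu_j=r$ and $\sum_{j>z^2/\alpha}\mu_j\le3re^{-z^2}$. ∎

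## III. Age Analysis

Let $J$ be the lag of the selected group and put $\bar J_m=\mathrm E[J\mid m]$. Let $Y$ be the duration of a write. It is the sum of $c$ and independent exponentials of rates $n,n-1,\dots,n-w+1$.

**Lemma 2.** *With $\lambda=1$, every tag sequence and read rule satisfy*

$$\Delta=\frac{\mathrm E[Y^2]}{2\mathrm E[Y]}+c\bar J_0+\sum_{m=0}^{w-1}\frac{\bar J_m}{n-m}.$$

*Proof.* The age is the elapsed time of the current write plus the durations of the $J$ preceding writes. The elapsed time has mean $\mathrm E[Y^2]/(2\mathrm E[Y])$. The ranks of i.i.d. continuous variables are independent of their order statistics, so the preceding durations are independent of $J$. They contribute $\mathrm E[Y]\,\mathrm E[J]$. Phase $m$ has probability $(c\mathbf 1_{m=0}+1/(n-m))/\mathrm E[Y]$. ∎

Since $(\mathrm EY)^2\le\mathrm E[Y^2]\le2(\mathrm EY)^2$, we obtain

$$\Delta\ge\frac{c+\alpha}{2}+c\bar J_0+\frac1n\sum_m\bar J_m, \tag{2}$$

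$$\Delta\le c+2\alpha+c\bar J_0+\frac2n\sum_m\bar J_m\qquad(\alpha\le1/2). \tag{3}$$

Two benchmarks follow. Returning the reply of one fixed node gives $\bar J_m\le1/\alpha$. With $w=\lfloor n/2\rfloor$, this *single-node rule* has $\Delta\lesssim c+1$.

With timestamps, $\bar J_m\le1/(1-e^{-\mu})$, and we may take $w=\lfloor n/(2r)\rfloor$. Conversely, $\Pr(J<j\mid m)\le j\mu$, so either $\mu>1/4$ or every $\bar J_m\ge1/(8\mu)$. Hence

$$\Delta_\infty^*\asymp c+\frac1{\lambda r}. \tag{4}$$

In Lemmas 3 to 7, probabilities and expectations are conditional on the phase and on the tags of all lags.

**Lemma 3.** *If $\alpha\le1/2$ and $\theta=\beta^2r\alpha^3/4\ge1$, the plurality rule has $\mathrm E(J-1)^+\le12e^{-\theta}$.*

*Proof.* The event $J=1+i$ requires $N_{1+i}\ge\max(N_1,1)$. By Lemma 1(b),

$$\Pr(J=1+i)\le\min\big\{e^{-\mu_1(1-\beta^{i/2})^2},\ \mu_1\beta^i\big\}.$$

For $1\le i\le2/\alpha$,

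$$(1-\beta^{i/2})^2\ge\tfrac14\alpha^2i^2e^{-\alpha i/2}\ge\tfrac14\beta\alpha^2i.$$

As $\mu_1\ge\beta\mu$, these $i$ contribute at most $\sum_i ie^{-\theta i}\le3e^{-\theta}$.

For $i>2/\alpha$, the first bound is at most $e^{-3\mu_1/8}$. Taking the geometric mean of the two bounds, these $i$ contribute at most $4\alpha^{-2}\sqrt{\mu_1}\,e^{-3\mu_1/16}$. Since $\mu_1\ge4\theta/\alpha^2\ge16\theta$, this is at most $\mu_1^{3/2}e^{-3\mu_1/16}\le9e^{-\theta}$. ∎

For the lower bounds, call the assignment of lags to the nodes of $\mathcal R$ a *configuration*. Exchanging two lags $j,k$ with the same tag is a bijection on configurations that leaves the observation unchanged. A rule that selects lag $j$ before the exchange selects lag $k$ after it. It remains to compare the probabilities of the two configurations. We write $(a)_b$ for the falling factorial.

**Lemma 4.** *Let $\alpha\le1/4$, and let lags $1\le j<k$ have the same tag. Let $d\ge\alpha(k-j)$ and $Z=N_j-N_k$. For every read rule and $t\ge0$,*

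$$\Pr(J=j,\ 3dZ\le t)\le e^t\Pr(J=k).$$

*Moreover, $\mathrm E[Z^2]\le2\mu+\mu^2d^2$.*

*Proof.* Revealing $S_0,S_1,\dots$ in turn shows that a configuration has probability

$$\prod_{i\ge0}\frac{(w_i)_{N_i}(n-w_i)_{U_{i+1}}}{(n)_{U_i}}=\frac1{(n)_r}\prod_{i\ge0}(w_i)_{N_i}\prod_{i\ge0}\frac{(n-w_i)_{U_{i+1}}}{(n)_{U_{i+1}}}.$$

The exchange preserves the first product on the right. In the second, it adds $Z$ to $U_{i+1}$ for $j\le i<k$. Increasing $U<r$ by one multiplies $(n-w)_U/(n)_U$ by

$$1-\frac{w}{n-U}\in[1-2\alpha,1]\subset[e^{-3\alpha},1].$$

Thus the exchange multiplies the probability by at least $e^{-3dZ^+}$. Summing over configurations proves the first claim. The second follows from Lemma 1(a) and $0\le\mu_j-\mu_k\le\mu d$. ∎

The update being written has few copies, so it must be compared with an old update that has been mostly overwritten.

**Lemma 5.** *Let lag $k\ge1$ have the same tag as lag $0$. For $s>0$, put $u=m/w$ and $\gamma=|np_k-m|/w+2s/\sqrt\mu$. If $u(1-r/n)>2\gamma$, every read rule satisfies*

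$$\Pr(J=0)\le\frac3{s^2}+\exp\Big(\frac{\mu\gamma^2}{u(1-r/n)-2\gamma}\Big)\Pr(J=k).$$

*Proof.* Let $H_j$ count the nodes of the whole system that hold lag $j$, so $H_0=m$. Given $(H_j)$, a configuration has probability $\prod_j(H_j)_{N_j}/(n)_r$, by symmetry among the nodes. Exchanging lags $0$ and $k$ multiplies this by $|N_0-N_k|$ factors of the form $((H_k-i)/(m-i))^{\pm1}$, with $i<\max(N_0,N_k)$. The logarithm of their product has absolute value at most

$$\frac{|N_0-N_k|\,|H_k-m|}{\min(H_k,m)-\max(N_0,N_k)} \tag{5}$$

whenever the denominator is positive.

By Lemma 1(a), the variances of $N_0,N_k,H_k$ are at most $\mu,\mu,w$. Apply Chebyshev's inequality and use $\mu\le w$. With probability at least $1-3/s^2$,

$$|N_0-N_k|\le\mu\gamma,\qquad|H_k-m|\le w\gamma,\qquad\max(N_0,N_k)\le rm/n+w\gamma.$$

On this event, (5) is at most the stated exponent. Sum over configurations and average over $(H_j)$. ∎

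Fix the constants $\mu_*=224^2$ and $\eta=e^{-3\mu_*}$. Given the tags and an integer $M\ge1$, call phase $m$ *masked* if at least one of the following holds:

- $m=0$;
- $\mu\le\mu_*$;
- $m\ge w/4$, and some lag $k>M$ with the tag of lag $0$ has $|np_k-m|\le w/\sqrt\mu$.

**Lemma 6.** *Let $\alpha\le1/4$. In a masked phase, the inequality*

$$\Pr(1\le J\le M)\le\eta/2+2e\Pr(J>M) \tag{6}$$

*implies $\mathrm E[J]\gtrsim M$.*

*Proof.* We claim that $\Pr(J=0)\le1-\eta+C\Pr(J>M)$ for an absolute constant $C$. This is trivial if $m=0$. If $\mu\le\mu_*$, then $\Pr(N_0=0)\ge(1-2\alpha)^r\ge\eta$. Otherwise apply Lemma 5 with $s=3$. Here $\gamma\le7/\sqrt\mu$ and the denominator is at least $1/16$, so the exponent is bounded. Adding the claim to (6) gives $\Pr(J>M)\gtrsim1$. ∎

From now on, take $z^2=C_0\ell$ in Lemma 1(c), with the absolute constant $C_0$ so large that $\Pr(G^c)\le\eta/(4r^3)$. If $\alpha\ge1/r$, the Cauchy–Schwarz inequality gives, for any read rule,

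$$\mathrm E[J\mathbf 1_{G^c}]\le\Big(\Pr(G^c)\sum_jj^2\mu_j\Big)^{1/2}\le\Big(\Pr(G^c)\frac{2r}{\alpha^2}\Big)^{1/2}\le1. \tag{7}$$

It therefore suffices to design rules that work on $G$. The next rule uses group sizes to discard tags that have wrapped around. It orders the remaining tags by serial number arithmetic [15].

**Lemma 7.** *Suppose every $P$-th update is a beacon, numbered among the beacons modulo $K'\ge32$ with tags that no other update uses. Put $x=\min(1,\alpha PK')$. If $\alpha P\le1/32$ and $x\sqrt\mu\ge12z$, some read rule has $J\le P$ on $G$.*

*Proof.* By (1),

$$\sqrt\mu\,(1-\alpha j)\le\sqrt{\mu_j}\le\sqrt\mu\,e^{-\alpha(j-1)/2},\qquad j\ge1. \tag{8}$$

Call a beacon group of size $N$ *heavy* if $\sqrt N\ge\sqrt\mu(1-\alpha P)-z$. This threshold is positive. On $G$, the beacon with lag in $[1,P]$ is heavy.

A beacon with lag $j\ge PK'/2$ has $\alpha(j-1)/2\ge15x/64$. On $G$,

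$$\sqrt{N_j}\le\sqrt\mu(1-x/5)+z<\sqrt\mu(1-x/32)-z.$$

Since $\alpha P\le x/32$, it is not heavy. The numbers of any two heavy beacons thus differ by less than $K'/2$, so their residues determine their order. The client selects the newest. ∎

We can now state the replacement for the intersection condition $wr\gg n$.

**Theorem 1.** *Consider a sequence of untagged systems with $r\le n/2$ and $w\le n/4$. A read made immediately after a commit can return the committed update with probability tending to one if and only if $w^3r/n^3\to\infty$.*

*Proof.* Here $m=0$. Lemma 3 proves sufficiency. Suppose that $r\alpha^3\le B$ along a subsequence. Apply Lemma 4 with $j=1$, $k=2$, $d=\alpha$ and $t=6\sqrt{2B+B^2}$. Then $\Pr(3\alpha Z>t)\le1/4$, so

$$\Pr(J=1)\le\tfrac14+e^t\big(1-\Pr(J=1)\big).$$

Hence $\Pr(J=1)$ stays bounded away from one. ∎

**Theorem 2.** *For $c\ge0$ and $K\le r\le n/2$, put $\varepsilon=(K^2r)^{-1/3}$. Then*

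$$\Delta_1^*\asymp c+\frac1{\lambda r^{1/3}},\qquad\qquad c+\frac\varepsilon\lambda\lesssim\Delta_K^{\rm ctr}\lesssim c+\frac{\ell\varepsilon}\lambda.$$

*The plurality rule attains the first order of magnitude.*

*Proof.* For the untagged upper bound, take $w=\lceil n(16/r)^{1/3}\rceil$ and apply Lemma 3 and (3). If this makes $\alpha>1/2$, then $r$ is bounded and the single-node rule suffices. Ignoring the tags also covers $K<128$.

For $K\ge128$, take $w=\lceil Cn\ell\varepsilon\rceil$ with $C$ a large constant. If $\alpha>1/64$, then $\ell\varepsilon\gtrsim1$ and the single-node rule suffices. Otherwise Lemma 7 applies with $P=1$ and $K'=K$, because $\mu\ge C\ell$ and $\mu\alpha^2K^2=(\alpha/\varepsilon)^3\ge(C\ell)^3$. By (7), $\bar J_m\le2$, and (3) gives the bound.

We prove the lower bound for the counter, which includes $K=1$. Choose a constant $\delta\in(0,1/10]$ with $27\delta^3\le\eta/2$, and put $M=\lfloor\delta\varepsilon/\alpha\rfloor$. If $M=0$, the first term of (2) suffices.

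Otherwise $\alpha\le1/10$. Pair each lag $j\in[1,M]$ with $j+KM$, and put $d=\alpha KM$. Then $M\mu d^2\le\delta^3$, and Lemma 4 gives

$$\Pr(3dZ>1)\le9d^2(2\mu+\mu^2d^2)\le27\mu d^2.$$

Summing the first inequality of Lemma 4 over the pairs, with $t=1$, proves (6) in every phase.

If $\mu\le\mu_*$, all phases are masked. Otherwise $w\ge2\mu_*$, and we show that every $m\in[w/4,w/2]$ is masked. The values $np_K,np_{2K},\dots$ start above $w/2$, since $\alpha K\le\delta$. They decrease to zero in steps of at most $w\alpha K\le w/\sqrt\mu$. The first multiple $k$ of $K$ with $np_k\le m$ therefore has $|np_k-m|\le w/\sqrt\mu$. It also has $\beta^k\le1/2$, so $k\ge1/(2\alpha)>M$.

In both cases, Lemma 6 gives $\bar J_m\gtrsim M$ for a constant fraction of the phases. By (2), $\Delta\gtrsim c+\alpha M\gtrsim c+\varepsilon$. ∎

Other tags can do better than the counter. Suppose a tag names only a coarse epoch. All committed updates of the current epoch have nearly $w$ copies, so the update being written stands out as the *small* group of that epoch. This test fails only near the start and the end of a write, and occasional beacons cover those phases. The next theorem shows that this combination is optimal up to logarithmic factors.

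**Theorem 3.** *For $c\ge0$ and $K\le r\le n/2$, put*

$$\Phi=c+\frac1\lambda\left[\Big(\frac{\lambda^2c^2}{K^2r}\Big)^{1/5}+\frac1{(K^4r)^{1/3}}+\frac1{(Kr)^{1/2}}\right].$$

*The minimum age over fixed write quorums, read rules, and stationary tag sequences independent of the delays satisfies*

$$\Phi/\ell^2\lesssim\Delta_K^*\lesssim\ell\,\Phi.$$

**Corollary 1.** *Fix $\lambda>0$ and $\kappa\in[0,1]$. Let $c=0$, $K=\lceil r^\kappa\rceil$ and $n\ge2r$. As $r\to\infty$,*

$$\Delta_K^{\rm ctr}=r^{-(1+2\kappa)/3+o(1)},\qquad\Delta_K^*=r^{-\min\{(1+4\kappa)/3,\ (1+\kappa)/2\}+o(1)}.$$

The corollary follows by substitution in Theorems 2 and 3. Our last result is the untagged counterpart of the optimal quorum in [4, Corollary 2].

**Theorem 4.** *Fix $\lambda,c>0$, and let $r\to\infty$ and $n/r\to\infty$. With $\alpha_*=(4\ln r/(3r))^{1/3}$,*

$$\Delta_1^*=\frac{3c}2+\Big(\frac32+o(1)\Big)\frac{\alpha_*}\lambda.$$

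*The plurality rule with $w=\lceil n\alpha_*\rceil$ attains this expansion. Every sequence of write quorums and read rules that attains it has $w\sim n\alpha_*$.*

Theorems 3 and 4 are proved in the appendix.

## IV. Evaluation

We illustrate the results by evaluating the formulas. Table I compares the optimal write fraction $w/n$ of [4], at $\lambda c=1$, with the leading term in Theorem 4. The second row is an asymptotic approximation to the optimum.

*Table I. Write fraction for large $n$.*

| Read quorum $r$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|
| With timestamps | 0.052 | 0.0076 | 0.00099 |
| No tags, $\alpha_*$ | 0.39 | 0.21 | 0.11 |

With timestamps, a write needs only to reach the read set. Without them, it must also erase a visible part of its predecessor. The expected lead of the newest committed update is $r\alpha^2$ votes, against fluctuations of order $\sqrt{r\alpha}$. These balance at $\alpha=r^{-1/3}$.

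Table II lists the exponent $a$ in the age $r^{-a+o(1)}$ of Corollary 1.

*Table II. Age exponent for $c=0$ and tags of $\kappa\log_2r$ bits.*

| $\kappa$ | 0 | 1/5 | 1/2 | 1 |
|---|---|---|---|---|
| Counter | 1/3 | 7/15 | 2/3 | 1 |
| Best tags | 1/3 | 3/5 | 3/4 | 1 |

The counter has a strictly smaller exponent for every $0<\kappa<1$. At $c=0$, Theorem 3 also shows that $(1-o(1))\log_2r$ bits are necessary, and $\log_2r$ bits are sufficient, to match the timestamped age (4) within a power of $\ln r$. Neither figure depends on $n$.

## V. Conclusion

We have determined how the freshness of a partial quorum store depends on the length of its version tags. Without tags, reading $r$ nodes is as good, up to constants, as reading $r^{1/3}$ nodes with timestamps. With short tags and a negligible fixed delay, epochs and sparse beacons outperform sequence numbers by a power of $r$.

The bounds for growing $K$ leave logarithmic gaps. Our lower bounds assume $r\le n/2$, a fixed write quorum, a memoryless client and tags independent of the delays. A source that varies its write quorum could signal through the group sizes themselves, and we leave the value of that freedom open.

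## Appendix

### Proof of Theorem 3: Upper Bound

If $K<128$, the untagged bound of Theorem 2 suffices. Otherwise put $\varphi=\Phi-c\ge1/r$ and $K'=\lfloor K/2\rfloor\ge64$. Take $w=\lceil Cn\ell\varphi\rceil$, with the constant $C\ge2$ so large that $\sqrt\mu\ge12z$. Then $\alpha\asymp\ell\varphi$. If $\alpha>1/64$, the single-node rule suffices, so assume $\alpha\le1/64$.

*Tags.* Define

$$Q=\frac{12z}{\alpha K'\sqrt\mu},\qquad P=\lceil Q\rceil,\qquad L=\Big\lceil\frac{4z^2}{\alpha K'}\Big\rceil.$$

Make every $P$-th update a beacon. Lemma 7 applies, since $\alpha P\le\alpha+1/K'\le1/32$ and $\alpha PK'\sqrt\mu\ge12z$. If $P=1$, then (3) and (7) finish the proof.

If $P\ge2$, tag each remaining update $v$ with its *epoch* $\lfloor v/L\rfloor$ modulo $K'$, using a second set of $K'$ tags. Start the resulting periodic sequence at a uniform point.

*Read rule.* On $G$, all lags in the read set are at most $z^2/\alpha$. Their epochs differ by at most $K'/4+1<K'/2$, so the client can identify the newest epoch among the non-beacon groups.

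One of lags $1,2$ is not a beacon, and by (8) it is present on $G$. The non-beacon groups of the newest epoch therefore have lags at most $L+1$. By (8), each committed one has

$$\sqrt{N_j}\ge b:=\sqrt\mu\,(1-\alpha(L+1))-z.$$

If one of these groups falls below this threshold, it has lag $0$, and the client selects it. Otherwise the client follows Lemma 7.

*Age.* On $G$ we always have $J\le P$. We have $J=0$ if lag $0$ is not a beacon and $z<\sqrt{\mu m/w}<b-z$. Lag $0$ is a beacon with probability $1/P$, independently of the phase. The fraction $f$ of phases that violate the two inequalities satisfies

$$f\le\frac1w+\frac{z^2}\mu+2\alpha(L+1)+\frac{4z}{\sqrt\mu}\lesssim\alpha+\frac\ell K+\frac z{\sqrt\mu}.$$

By (7), $\bar J_0\le Q+2$ and

$$\frac1w\sum_m\bar J_m\le2+(P-1)\Big(\frac1P+f\Big)\le3+Qf.$$

Since $\alpha Q\le1$, inequality (3) gives

$$\Delta\lesssim c+\alpha+\frac{zc}{Kr^{1/2}\alpha^{3/2}}+\frac{z\ell}{K^2r^{1/2}\alpha^{1/2}}+\frac{z^2}{Kr\alpha}.$$

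By the definition of $\varphi$, we have $c/(K\sqrt r)\le\varphi^{5/2}$, $1/(K^2\sqrt r)\le\varphi^{3/2}$ and $1/(Kr)\le\varphi^2$. Hence $\Delta\lesssim c+\ell\varphi$. ∎

### Proof of Theorem 3: Lower Bound

Since $K\le r$,

$$\Phi\lesssim c+\varepsilon\le c+1/K. \tag{9}$$

By (2), we may thus assume $\alpha\le1/4$. For a large constant $C_1$, define

$$d=\frac1{15z(\sqrt\mu+z)},\qquad D=\lceil C_1K\ell\rceil,\qquad M=\Big\lfloor\frac d{\alpha D}\Big\rfloor.$$

In Steps 1 and 2 we assume $M\ge1$.

*Step 1: recent committed updates have older substitutes.* Divide the positive lags into windows $W_i=\{iM+1,\dots,(i+1)M\}$ for $i\ge0$. Let $a_i(\tau)$ count the occurrences of tag $\tau$ in $W_i$, and put $a_*=\eta/(4K\mu)$. Say that $\tau$ *surges at $i$* if $a_i(\tau)\ge a_*$ and $a_i(\tau)>2a_{i'}(\tau)$ for all $i<i'<i+D$.

Among the indices $0,\dots,D-1$, the counts at successive surges of $\tau$ differ by a factor greater than two and lie in $[a_*,M]$. Since $\alpha M\le1$, we have $M/a_*\le4r^2/\eta$. There are therefore $O(\ell)$ such surges. By stationarity, some tag surges at $0$ with probability $O(K\ell/D)$. Choose $C_1$ to make this at most $1/10$.

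Condition on tags with no surge at $0$, and on any phase. Tags with $a_0(\tau)<a_*$ occupy at most $Ka_*$ lags of $W_0$. The read set holds one of those lags with probability at most $Ka_*\mu=\eta/4$.

Every other tag has a window $W_i$, with $1\le i<D$, for which $a_i(\tau)\ge a_0(\tau)/2$. Let $j\in W_0$ and $k\in W_i$ carry this tag. Then $\alpha(k-j)\le d$, and on $G$,

$$Z=N_j-N_k\le\mu d+4z\sqrt\mu+z^2\le\frac1{3d}.$$

Lemma 4 gives $\Pr(J=j,\,G)\le e\Pr(J=k)$. Average over $k$, then sum over $j$ and over tags. Since $\Pr(G^c)\le\eta/4$, this proves (6).

*Step 2: many phases are masked.* Suppose $\mu>\mu_*$. Put $T=\lfloor1/(2\alpha)\rfloor$ and $h=\lfloor T/(2K)\rfloor$. Since $\alpha KM\le d\le1/(15\sqrt\mu)$, we have $h\ge1/(8\alpha K)\ge2M$.

Call lag $i$ *unusual* if fewer than $h$ of the lags $i+1,\dots,i+T$ share its tag. Among lags $0,\dots,T-1$, only the $h$ oldest occurrences of each tag can be unusual. By stationarity, lag $0$ is unusual with probability at most $Kh/T\le1/2$.

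Suppose it is not. The set $A$ of lags in $(M,T]$ that share its tag then has $|A|\ge h-M\ge1/(16\alpha K)$. For $k\in A$ we have $\beta^k\ge1/2$, so

$$I_k=\Big[w\beta^k-\frac w{2\sqrt\mu},\ w\beta^k\Big]\subset[w/4,\ w).$$

By (1), every integer $m\in I_k$ satisfies $|np_k-m|\le\alpha w+w/(2\sqrt\mu)\le w/\sqrt\mu$, and is therefore masked.

Since $w\ge2\mu$, each $I_k$ contains at least $w/(4\sqrt\mu)$ integers. The right endpoints are at least $\alpha w/2$ apart, so an integer lies in at most $2/(\alpha\sqrt\mu)$ of the intervals. The number of masked phases is thus at least

$$\max\Big\{\frac w{4\sqrt\mu},\ \frac{|A|\alpha w}8\Big\}\gtrsim w\Big(\frac1{\sqrt\mu}+\frac1K\Big).$$

*Step 3: minimizing over the write quorum.* Suppose $\mu>\mu_*$. The tag conditions of Steps 1 and 2 hold together with probability at least $2/5$, and phase $0$ is always masked. Lemma 6 and (2) give

$$\Delta\gtrsim\alpha+(M+1)\Big(c+\frac\alpha K+\frac\alpha{\sqrt\mu}\Big).$$

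By (2), this also holds when $M=0$. As $M+1\gtrsim1/(\ell^2K\alpha\sqrt\mu)$,

$$\ell^2\Delta\gtrsim c+\alpha+\frac c{Kr^{1/2}\alpha^{3/2}}+\frac1{K^2r^{1/2}\alpha^{1/2}}+\frac1{Kr\alpha}.$$

Apply $\alpha+B\alpha^{-s}\ge B^{1/(1+s)}$ to each of the last three terms. The result is $\ell^2\Delta\gtrsim\Phi$.

If $\mu\le\mu_*$, all phases are masked. Step 1, Lemma 6 and (2) give $\Delta\gtrsim c+\alpha(M+1)\gtrsim c+1/(\ell^2K)$, again including $M=0$. Now (9) completes the proof. ∎

### Proof of Theorem 4

Take $w=\lceil n\alpha_*\rceil$ and the plurality rule. Lemma 3 gives $\bar J_m\le1+O(r^{-1/3})=1+o(\alpha_*)$, uniformly in $m$. Also $\mathrm EY=c+(1+o(1))\alpha_*$ and $\mathrm{Var}\,Y\le4\alpha/n=o(\alpha_*)$. Lemma 2 gives the upper bound.

Conversely, consider any write quorums and read rules with $\Delta\le3c/2+(3/2+o(1))\alpha_*$. By (2),

$$\Delta-\frac{3c}2\ge\frac\alpha2+c(\bar J_0-1)+\frac1n\sum_m\bar J_m. \tag{10}$$

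All terms on the right are nonnegative, because $J\ge1$ in phase $0$. Hence $\alpha/\alpha_*$ is bounded. Pass to any subsequence along which it converges, say to $t$. We show that $t=1$ and that the upper bound is attained with asymptotic equality.

*The write quorum cannot be smaller.* Work in phase $0$. By (10), $\Pr(J\ge2)=O(\alpha_*)$, so Theorem 1 gives $r\alpha^3\to\infty$. Lemma 4 with threshold zero gives $\Pr(J=1,\,N_2\ge N_1)\le\Pr(J=2)$. Thus

$$\Pr(N_2\ge N_1)\le2\Pr(J\ge2)\le r^{-1/3+o(1)}. \tag{11}$$

We use two known facts. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [16]. Kolmogorov's lower bound [17, Theorem 5.2.2] states that a sum $S$ of independent centered variables bounded by one, with variance $\sigma^2$, satisfies $\Pr(S\ge x\sigma)\ge e^{-(1+o(1))x^2/2}$, uniformly as $x\to\infty$ and $x/\sigma\to0$.

The variable $N_1$ is hypergeometric with mean $\mu$ and variance $(1+o(1))\mu$. Given any value $N_1\le\mu$, the variable $N_2$ is hypergeometric with mean at least $\mu(1-\alpha)$ and variance $(1+o(1))\mu$. The event $N_1\le\mu(1-\alpha/2)\le N_2$ requires two deviations of at most $\alpha\mu/2$ each. Therefore

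$$\Pr(N_2\ge N_1)\ge e^{-(1+o(1))r\alpha^3/4}=r^{-t^3/3+o(1)}.$$

Comparison with (11) gives $t\ge1$.

*A larger write quorum does not help.* Put $\xi=t^{-3/2}/2\le1/2$ and fix $\delta\in(0,1/4)$. For $m\in[\delta w,(1-\delta)w]$, define

$$\psi(m)=1+\frac{\ln\big(w(1-m/n)/m\big)}{\ln(1/\beta)},\qquad\text{so that}\qquad\frac{np_k}m=\beta^{\,k-\psi(m)}.$$

For large $r$, we have $\psi(m)\ge\delta/(2\alpha)$. Moreover, $|\psi'(m)|=(1+o(1))/(\alpha m)\to0$, since $n\alpha^2\to\infty$. The derivative changes by a factor $1+o(1)$ over each unit range of $\psi$, and the number of such ranges tends to infinity. Hence a fraction $2\xi+o(1)$ of these phases have an integer $k$ with $|k-\psi(m)|\le\xi$.

For such a phase, apply Lemma 5 with $s=(\ln r)^{1/4}$. Since $\alpha\sqrt\mu\asymp\sqrt{\ln r}$, we have $\gamma\le(1+o(1))u\xi\alpha$. The exponent in that lemma is at most

$$(1+o(1))\,u\xi^2r\alpha^3\le\Big(\frac{1-\delta}3+o(1)\Big)\ln r.$$

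If $\bar J_m\le1$, then $\Pr(J=k\mid m)\le1/k=O(\alpha)$, and Lemma 5 gives $\Pr(J=0\mid m)=o(1)$. Thus $\bar J_m\ge1-o(1)$ in every case, uniformly over these phases.

Substitute this into (10) and let $\delta\to0$ to obtain

$$\liminf\frac{\Delta-3c/2}{\alpha_*}\ge\frac t2+2\xi t=\frac t2+\frac1{\sqrt t}.$$

The right side is at least $3/2$, with equality only at $t=1$. This proves both the expansion and the claim about $w$. ∎
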